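# Omnipredicting Unbounded Linear Scorers via Instance-Dependent Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a learner who must publish class probabilities before being told which convex loss will be used to act on them. Can it efficiently match the best linear scorer for every such loss, with no bound on the instances or the weights? We show that it can, in three steps. First, we prove that forecasts have low regret for all convex losses if, on each interval of forecast values, a little instance- and label-dependent noise makes their residuals nearly orthogonal to the features. Second, we compute such forecasts in polynomial time, on a region found by linear programming. Third, we pool independent runs to get a randomised $\varepsilon$-omnipredictor from $\tilde O(d/\varepsilon^{5/2})$ samples, under any distribution on $\mathbb R^d\times\{0,1\}$. The sample size drops to the optimal $\tilde O(d/\varepsilon^2)$ for any polynomial-size family of losses, and for all convex losses in the usual bounded setting.

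## 1 Omniprediction with linear scorers: from bounded to unbounded

Given samples from a distribution $\mathscr D$ over instances and binary labels, a standard way to learn is to choose a convex loss and minimise it over linear scorers. Different losses lead to different scorers. An *omnipredictor* [Gopalan et al., 2022] postpones the choice: it is one class-probability estimate which, after a post-processing determined by the loss alone, competes with the best scorer for each loss.

The efficient constructions known to us control the size of the competing scorers. They bound the weights, bound the instances or their moments, and take the loss or its link to be Lipschitz [Gollakota et al., 2023; Garg et al., 2024; Hu et al., 2025; Luo et al., 2025]. This excludes natural cases. For example, when part of the data is nearly separable, the best logistic or hinge scorer can be arbitrarily large.

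Three questions arise. First, is polynomial-time omniprediction possible against *all* linear scorers, under *every* distribution? Second, does it cost extra samples to learn without knowing the loss? Third, even in the bounded setting, can the single-loss rate $d/\varepsilon^2$ be reached for all convex losses without an intractable oracle?

We answer these with a single algorithm. Regret is measured relative to the loss incurred by the algorithm's own possible outputs (Definition 1).

- On the structural side, we show that:
  - a hinge-type audit of the residuals is equivalent to the existence of a small corruption that decorrelates them from the features (Lemma 1);
  - one such corruption per interval of forecasts controls every convex loss (Proposition 3).
- On the algorithmic side, we show that in polynomial time (Proposition 8):
  - $\tilde O(d/\varepsilon^{5/2})$ samples suffice for all convex losses and all linear scorers simultaneously;
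  - $\tilde O(d/\varepsilon^{2})$ samples suffice for any polynomial-size family of losses, which the learner need not know;
  - $\tilde O(d/\varepsilon^{2})$ samples suffice for all convex losses in the bounded setting.

The last two bounds are optimal up to logarithmic factors (Proposition 9). We do not know whether the first is.

Our approach has a parallel in the analysis of instance-dependent label noise by Menon et al. [2016]. For symmetric losses, including the linear loss, flipping a label with probability $\rho$ simply weights its contribution by $1-2\rho$. They use this to pass from a corrupted risk to a clean one. Our data need not be noisy. We introduce a corruption inside the proof, and use it as a certificate that no linear scorer does much better than ours.

## 2 Background and notation

### 2.1 Convex losses and forecasters

Let $\mathscr D$ be any distribution over $\mathbb R^d\times\{0,1\}$, with $(\mathsf X,\mathsf Y)\sim\mathscr D$. We append a constant coordinate to each instance, so that linear scorers $s(x)=\langle w,x\rangle$ include an intercept. For a label $y$, write $\sigma=2y-1$.

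A *convex loss* is a pair of convex functions $\ell_0,\ell_1\colon\mathbb R\to\mathbb R_+$. Subtracting constants does not affect regret, so we take $\inf\ell_0=\inf\ell_1=0$. We assume that $p\ell_1+(1-p)\ell_0$ has a minimiser for each $p\in(0,1)$. We fix one, $\psi(p)$, and call $\psi$ the *link*. The risk of a scorer is $R(s;\ell)=\mathbb E[\ell_{\mathsf Y}(s(\mathsf X))]\in[0,\infty]$.

Fix a resolution $N\geq4$ that is a power of $4$, and let $\mathscr P=\{1/N,\dots,1-1/N\}$. An *interval* is a set of consecutive points of $\mathscr P$. A *forecaster* $\Pi$ maps each instance to a distribution on $\mathscr P$. Its risk and regret are

$$R(\Pi;\ell)=\mathbb E\,\mathbb E_{p\sim\Pi(\mathsf X)}[\ell_{\mathsf Y}(\psi(p))],\qquad \mathrm{reg}(\Pi;\ell)=R(\Pi;\ell)-\inf_{s\text{ linear}}R(s;\ell).$$

### 2.2 The scale of a loss

Multiplying a loss by a constant multiplies its regret, so a normalisation is needed. Ours restricts only the actions that a forecaster can take.

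**Definition 1 (Scale).** A convex loss has *scale* $\Lambda>0$ if
$$(\forall p\in\mathscr P)\,(\forall y\in\{0,1\})\quad \ell_y(\psi(p))\le\Lambda\,|y-p|.$$

The square, absolute and hinge losses have scales $1$, $2$ and $4$. The logistic loss has scale $2\ln N$, and the exponential loss has scale $\sqrt{2N}$.

More generally, suppose $\ell_0,\ell_1\le A$ on a real interval containing the range of $\psi$ and a minimiser of each. Then the loss has scale $2A$. Indeed, comparing $\psi(p)$ with the minimiser of $\ell_1$ gives $\ell_1(\psi(p))\le A\min\{1,(1-p)/p\}\le2A(1-p)$, and $\ell_0$ is symmetric.

In the usual *bounded setting*, losses are convex and $1$-Lipschitz on $[0,1]$, and competing scorers take values in $[0,1]$. Extending such a loss outside $[0,1]$ with slopes $\mp2$ gives a convex loss of scale $2$.

### 2.3 Existing work on omniprediction

Three lines of work are relevant.

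1. *Efficient methods for bounded scorers.* Gopalan et al. [2022] derive omniprediction for convex Lipschitz losses from multicalibration. For bounded linear scorers, Garg et al. [2024] give an efficient online algorithm. Luo et al. [2025] improve the dependence on accuracy to $\varepsilon^{-3}$, for a stronger "swap" guarantee. For the narrower family of matching losses, see Gopalan et al. [2023], Gollakota et al. [2023] and Hu et al. [2025]. The last obtains dimension-free rates of $\varepsilon^{-4}$, or $\varepsilon^{-2}$ for bi-Lipschitz links, under norm bounds.

2. *Optimal rates for general classes.* Okoroafor et al. [2025] show that omniprediction can be statistically as cheap as minimising one loss. Gibbs and Tibshirani [2026] and Noarov and Roth [2026] give deterministic predictors, and Farina and Perdomo [2026] give a reduction to online learning. These methods enumerate a class of tests or assume a learning oracle. For linear scorers, the offline oracle of Okoroafor et al. performs empirical risk minimisation over halfspaces, which is NP-hard.

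3. *Single losses with large scorers.* Foster et al. [2018] obtain logarithmic dependence on the norm for logistic regression. Qian et al. [2024] remove that dependence for several individual losses, using priors built from the unlabelled design.

Our result needs no norm, moment or Lipschitz condition (in contrast to (1)), needs no oracle (in contrast to (2)), and covers all convex losses together (in contrast to (3)). It does depend on $d$, which is unavoidable without norm bounds.

## 3 Balance up to corruption

Multiaccuracy asks that the residual $r=y-p$ have small correlation with each competing scorer. Over all linear scorers, the largest correlation is either zero or infinite. We therefore place the slack elsewhere.

### 3.1 Corrupted residuals

Fix triples $(x_t,y_t,p_t)$ indexed by a subset $\mathscr T$ of $\{1,\dots,T\}$. Write $\hat{\mathbb E}[\cdot]=T^{-1}\sum_{t\in\mathscr T}(\cdot)$, and write $\mathbb 1_I$ for the indicator that $p_t\in I$.

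Suppose the sign of $r_t$ is flipped with probability $\rho_t\le1/2$, which may depend on the instance and the label. The corrupted residual then has mean $(1-2\rho_t)r_t$.

**Definition 2 (Balance).** Let $\mathscr F$ be a compact convex set of scorers containing $0$. The forecasts are *$(\mathscr F,\alpha)$-balanced* if, for every interval $I$, there are flip probabilities $\rho_I\in[0,1/2]^{\mathscr T}$ with

$$\hat{\mathbb E}\big[\mathbb 1_I\,2\rho_I\,|r|\big]+\max_{s\in\mathscr F}\hat{\mathbb E}\big[\mathbb 1_I\,(1-2\rho_I)\,r\,s(x)\big]\le\alpha. \tag{1}$$

The first term is the amount of corruption, and the second is the correlation that survives it. Both are non-negative.

### 3.2 An equivalent audit

**Lemma 1.** *The forecasts are $(\mathscr F,\alpha)$-balanced if and only if, for every interval $I$ and every $s\in\mathscr F$,*

$$\hat{\mathbb E}\big[\mathbb 1_I\,|r|\,\min\{\sigma s(x),1\}\big]\le\alpha. \tag{2}$$

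The summand in (2) is concave in $s$, which will give efficiency. It is also at most $1$ however large $s$ is, so the size of $\mathscr F$ will enter our bounds only through a logarithm.

## 4 Regret for convex losses under balance

### 4.1 Relating convex losses to weighted residuals

If $\ell_0$ and $\ell_1$ have a common minimiser, every forecaster has risk zero. We call all other losses *non-degenerate*. For these, the excess loss is bounded by a weighted residual, and convexity constrains the weight.

**Lemma 2.** *Let $\ell$ be non-degenerate. After replacing $v$ by $-v$ if necessary, there is $a\colon\mathscr P\to(0,\infty)$ such that*

$$(\forall v,y,p)\quad \ell_y(v)\ge\ell_y(\psi(p))-(y-p)\,a(p)\,(v-\psi(p)). \tag{3}$$

*Moreover, $\psi(p)$ and $p\,a(p)$ are non-decreasing, and $(1-p)\,a(p)$ is non-increasing.*

Given a linear scorer $s$, define its *standardisation*
$$s^\circ=\tfrac12\,a(\tfrac12)\,\big(s-\psi(\tfrac12)\big),$$
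which is again linear. Taking $p=1/2$ in (3) gives

$$-\sigma s^\circ(x)\le\ell_y(s(x)). \tag{4}$$

### 4.2 Relating balance to regret

The identity $a=pa+(1-p)a$ writes the weight as a sum of two non-negative monotone functions. It is thus a *non-negative* combination of interval indicators. Combining the corruptions $\rho_I$ in the same proportions gives a valid corruption tailored to the loss.

**Proposition 3.** *Let $\ell$ be non-degenerate with scale $1$, and let $s$ be linear. Suppose the forecasts are $(\mathscr F,\alpha)$-balanced, where $\mathscr F$ contains $c_1s^\circ+c_0$ for all $|c_0|,|c_1|\le N$. Then*

$$\hat{\mathbb E}\big[\ell_y(\psi(p))-\ell_y(s(x))\big]\le104\,\alpha\log_2N.$$

### 4.3 Relation to existing work

The weighting identity is from Menon et al. [2016], who note that it is implicit in Ghosh et al. [2015]. Arguments through multicalibration add up an error for each forecast value, whereas Proposition 3 needs only the largest error over intervals. In this respect it resembles the proper calibration of Okoroafor et al. [2025]. Their tests compose the loss with the scorer, while the test (2) stays concave in the scorer.

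## 5 Learning balanced forecasts

Fix $\delta\in(0,1/200)$, and put
$$T=\lceil C\,dN^2\ln(dN/\delta)\rceil$$
for a sufficiently large absolute constant $C$. One *run* uses two independent samples of size $T$.

### 5.1 One slab for all losses

Given the first sample $(x_i,y_i)_{i\le T}$, consider the polyhedron
$$\mathscr K=\{s\text{ linear}:\ \sigma_is(x_i)\ge-1\text{ for all }i\}.$$

1. For each $i$, use linear programming to find $s_i\in\mathscr K$ with $\sigma_is_i(x_i)\ge3T$. If there is none, set $s_i=0$.
2. Put $\bar s=T^{-1}\sum_is_i$. The *slab* is $\{x:|\bar s(x)|\le1\}$.
3. Among the sample points in the slab, find linearly independent $z_1,\dots,z_k$ such that all those points lie in the box $\mathscr Z=\{\sum_j\xi_jz_j:\|\xi\|_\infty\le2\}$. Here $k\le d+1$.

The *core* $\mathscr C$ is the intersection of the slab and the box. For $x\in\mathscr C$, let $\xi(x)$ be its coefficient vector. Outside the core we forecast $1-1/N$ if $\bar s(x)>0$, and $1/N$ otherwise. On the core we compete with

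$$\mathscr F=\{x\mapsto\langle\theta,\xi(x)\rangle:\theta\in\Theta\},\qquad\Theta=[-M,M]^k,\quad M=301NT^2.$$

**Proposition 4.** *The construction takes polynomial time and has the following properties.*

*(a) With probability at least $1-\delta$, the set $\mathscr E$ of pairs $(x,y)$ with $x\notin\mathscr C$ and $|y-p|>1/N$ has mass at most $1/N$.*

*(b) If a linear scorer $s$ has $\sigma_is(x_i)\ge-100T$ for all $i$, then on the core $c_1s+c_0$ agrees with a member of $\mathscr F$, for all $|c_0|,|c_1|\le N$.*

Thus labels are nearly determined outside the core. Inside it, any scorer without enormous errors is polynomially bounded.

### 5.2 Forecasting on the core

We use a standard rule for passing a finite set of tests. Before round $t$, suppose we have tests $h_{t,i}(x,p)\in[-1,1]$, indexed by $i\in H$. Let $G_t$ be their average under weights proportional to
$$\exp\Big(N^{-1}\sum_{u<t}r_u\,h_{u,i}(x_u,p_u)\Big).$$

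The *forecasting rule* defines $\Pi_t(x)$ by the first case that applies:

- if $G_t(x,1/N)\le0$, output $1/N$;
- if $G_t(x,1-1/N)\ge0$, output $1-1/N$;
- otherwise, take the first adjacent $p<p'$ with $G_t(x,p)>0\ge G_t(x,p')$, and randomise between them so that $G_t$ has mean zero.

We then take a fresh example $(x_t,y_t)$ and draw $p_t\sim\Pi_t(x_t)$.

Our tests are indexed by intervals. Define the concave gains
$$g_{t,I}(\theta)=\mathbb 1[x_t\in\mathscr C,\ p_t\in I]\;|r_t|\;\min\{\sigma_t\langle\theta,\xi(x_t)\rangle,1\}.$$
Let $\pi_{t,I}$ be the log-concave density on $\Theta$ proportional to $\exp(N^{-1}\sum_{u<t}g_{u,I})$. Before round $t$, draw $\theta^{(1)},\dots,\theta^{(T)}$ independently from it, and set
$$h_{t,I}(x,p)=\mathbb 1[x\in\mathscr C,\ p\in I]\cdot\frac1T\sum_{j=1}^T\mathrm{clip}\,\langle\theta^{(j)},\xi(x)\rangle,$$
where $\mathrm{clip}$ is the projection onto $[-1,1]$.

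Outside the core all tests vanish, and we use the forecast of §5.1. The run outputs the uniform mixture $\Pi$ of $\Pi_1,\dots,\Pi_T$.

**Proposition 5.** *This procedure takes polynomial time. With probability at least $1-\delta$, the forecasts on the rounds with $x_t\in\mathscr C$ are $(\mathscr F,6/N)$-balanced.*

**Corollary 6.** *There is an absolute constant $C_1$ such that the inequality*

$$R(\Pi;\ell)\le R(s;\ell)+C_1\Lambda\frac{\log N}{N} \tag{5}$$

*holds for convex losses $\ell$ of scale $\Lambda$ and linear scorers $s$ in the following two senses.*

*(a) With probability at least $1-\delta$, it holds for all $(\Lambda,\ell,s)$ with $\ell_y(s(x))\le\Lambda$ on the support of $\mathscr D$.*

*(b) For each fixed $(\Lambda,\ell,s)$, with no such restriction, it holds with probability at least $1/20$.*

The weaker probability in (b) comes from heavy tails. A few sample points can make a good scorer look poor, and then a run has no reason to compete with it.

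### 5.3 Relation to existing work

Predicting confidently outside a slab and aggregating inside it is an idea of Qian et al. [2024], who aggregate over slabs. Proposition 4 finds a single slab efficiently and without reference to a loss. Log-concave aggregation was used for the logistic loss by Foster et al. [2018]. The two-point randomisation goes back to Foster [1999], and Okoroafor et al. [2025] use it for omniprediction.

## 6 Omniprediction by pooling independent runs

### 6.1 Pooling cost curves

For a randomised classifier $g$ with values in $[0,1]$, and $c\in[0,1]$, let
$$\mathrm{cost}_c(g)=\mathbb E\big[c(1-\mathsf Y)g(\mathsf X)+(1-c)\mathsf Y(1-g(\mathsf X))\big].$$

A forecaster has thresholds $g_{\Pi,j}(x)=\mathbb P_{p\sim\Pi(x)}(p>j/N)$ for $1\le j\le N-2$. Its *cost curve* is $\Gamma_\Pi(c)=\min_j\mathrm{cost}_c(g_{\Pi,j})$. As a minimum of affine functions with slopes in $[-1,1]$, this is concave and $1$-Lipschitz.

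Our algorithm makes $B$ independent runs, obtaining $\Pi^1,\dots,\Pi^B$. It then applies the forecasting rule to $BT$ fresh examples, with the fixed tests

$$h_{b,i,j}(x,p)=g_{\Pi^b,i}(x)-\mathbb 1[p>j/N]. \tag{6}$$

It outputs the uniform mixture $\Pi^*$ of the resulting forecasters. This way of pooling follows Okoroafor et al. [2025] and Gibbs and Tibshirani [2026]. Write $\bar\Gamma=\min_b\Gamma_{\Pi^b}$.

**Proposition 7.** *With probability at least $1-\delta$, the following holds for every forecaster $\Pi'$ with $\Gamma_{\Pi'}\ge\bar\Gamma-1/N$, and every convex loss of scale $\Lambda$:*
$$R(\Pi^*;\ell)\le R(\Pi';\ell)+11\Lambda/N.$$

### 6.2 The main guarantee

Proposition 7 also applies to forecasters that were never computed. A concave curve is determined to accuracy $1/N$ by $O(\sqrt N)$ of its values. So after $\tilde O(\sqrt N)$ runs, a further run is unlikely to improve noticeably on $\bar\Gamma$ anywhere. Yet for each loss, that further run succeeds with constant probability. This avoids a union bound over losses.

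**Proposition 8.** *Let $\mathscr D$ be any distribution on $\mathbb R^d\times\{0,1\}$. The algorithm uses $3BT$ samples. It runs in time polynomial in $B$, $T$, $1/\delta$ and the bit length of the sample, and $\Pi^*$ can be evaluated in polynomial time. With $\varepsilon_N=C_2\log N/N$ for an absolute constant $C_2$, the following hold.*

*(a) For any $B\ge1$, with probability at least $1-2\delta$,*
$$R(\Pi^*;\ell)\le R(s;\ell)+\Lambda\varepsilon_N$$
*for all $\Lambda$, all convex losses of scale $\Lambda$, and all linear $s$ with $\ell_y(s(x))\le\Lambda$ on the support of $\mathscr D$.*

*(b) For any finite family $\mathscr L$ of convex losses, with probability at least $1-\delta-|\mathscr L|(19/20)^B$, every $\ell\in\mathscr L$ of scale $\Lambda$ has $\mathrm{reg}(\Pi^*;\ell)\le\Lambda\varepsilon_N$.*

*(c) If $B\ge200\sqrt N\ln(2N/\delta)$, then with probability at least $1-2\delta$,*
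$$\mathrm{reg}(\Pi^*;\ell)\le\Lambda\varepsilon_N$$
*simultaneously for all $\Lambda$ and all convex losses of scale $\Lambda$.*

Taking $N=\tilde O(1/\varepsilon)$ gives the sample sizes in §1. These yield absolute regret $\varepsilon$ for all losses of constant or polylogarithmic scale, such as the square, hinge and logistic losses. For the exponential loss, absolute regret $\varepsilon$ needs $N=\tilde O(\varepsilon^{-2})$.

**Remark.** The forecaster is randomised. Once the loss is revealed, the deterministic scorer $x\mapsto\mathbb E_{p\sim\Pi^*(x)}\psi(p)$ does at least as well, by Jensen's inequality.

### 6.3 Beyond these guarantees?

The sample sizes in (a) and (b) are needed even for one known loss.

**Proposition 9.** *Let $\varepsilon,\delta<1/64$. Attaining regret $\varepsilon$ for the absolute loss with probability $1-\delta$ requires $\Omega(d/\varepsilon^2)$ samples, even in the bounded setting.*

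Convexity cannot simply be dropped either. Including the 0-1 loss would give an agnostic learner for halfspaces, which is intractable under worst-case lattice assumptions [Tiegel, 2023].

## 7 Conclusion

Omniprediction for convex losses against all linear scorers is possible in polynomial time under every distribution. The key step is to require that residuals be uncorrelated with the features only after a small instance- and label-dependent corruption. Up to logarithmic factors, the resulting sample size is optimal in the bounded setting and for polynomial-size families of losses. Whether an efficient learner can avoid the extra factor $\varepsilon^{-1/2}$ in Proposition 8(c) remains open.

---

# Supplementary material

Appendix A collects auxiliary facts. Appendix B proves the results of the main text in order.

## A Helper results

### A.1 Quoted facts

Besides the Hoeffding and Azuma inequalities, we use the following.

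**(F1)** [Feige, 2006] If $Z_1,\dots,Z_T$ are independent and non-negative, each with mean at most $1$, then $\mathbb P(\sum_tZ_t<\mathbb E\sum_tZ_t+1)\ge1/13$.

**(F2)** [Awerbuch and Kleinberg, 2008] Given a finite set of rational vectors, one can find in polynomial time a subset that is a basis of their span, and in which every vector of the set has coefficients in $[-2,2]$.

**(F3)** [Applegate and Kannan, 1991; Lovász and Vempala, 2007] Let $F$ be a concave $L$-Lipschitz function on $[-M,M]^k$, given by an evaluation oracle. The density proportional to $e^F$ can be sampled to total variation error $\zeta$ in time $\mathrm{poly}(k,L,M,1/\zeta)$.

**(F4)** [Blumer et al., 1989; Anthony and Bartlett, 1999] Take a class of sets of VC dimension at most $V$, and $m\ge V$ independent samples. If $m\geq8/\gamma$, the probability that some set of mass above $\gamma$ contains no sample is at most $2(2em/V)^V2^{-\gamma m/2}$. Also, with probability at least $1-\delta$, all empirical frequencies are within $O(\sqrt{(V+\log(1/\delta))/m})$ of their means.

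### A.2 The forecasting rule

**Lemma 10.** *Run the forecasting rule for $m\ge8N^2\ln(2|H|/\delta)$ rounds. With probability at least $1-\delta$,*
$$(\forall i\in H)\quad\frac1m\sum_tr_t\,h_{t,i}(x_t,p_t)\le\frac3N.$$
*If the tests do not depend on $t$, then on the same event the uniform mixture of the $\Pi_t$ satisfies $\mathbb E[(\mathsf Y-p)h_i(\mathsf X,p)]\le4/N$ for all $i$.*

*Proof.* We first check that, for every $x$ and both labels $y$,
$$\mathbb E_{q\sim\Pi_t(x)}[(y-q)G_t(x,q)]\le1/N.$$
In the two endpoint cases this follows from the sign of $G_t$. In the third case $G_t$ has mean zero, so we may replace $y$ by $p$, and $|p-q|\le1/N$. Where all tests vanish, it holds for any forecast.

Apply Hoeffding's lemma to the logarithm of the total weight in each round. This gives, for every $i$,
$$\sum_tr_th_{t,i}(x_t,p_t)\le\sum_tr_tG_t(x_t,p_t)+N\ln|H|+\frac m{2N}.$$
By Azuma's inequality, the sum on the right is at most $2m/N$ with probability at least $1-\delta/2$. Since $N\ln|H|\le m/(8N)$, the first claim follows.

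For fixed tests, the mean of $r_th_i(x_t,p_t)$ given the past is its population value under $\Pi_t$. Azuma's inequality and a union bound over $i$ give the second claim, with additional failure probability $\delta/2$. ∎

### A.3 A mixture representation

The following is a discrete form of the representation of Schervish [1989].

**Lemma 11.** *For a loss of scale $1$, there are $m_j\ge0$ and $c_j\in[j/N,(j+1)/N]$, for $1\le j\le N-2$, such that $\sum_jm_j\le2$ and*

$$\ell_y(\psi(p))=e_y+\sum_jm_j\Big(c_j(1-y)\,\mathbb 1[p>\tfrac jN]+(1-c_j)\,y\,\mathbb 1[p\le\tfrac jN]\Big),$$

*where $e_0,e_1\in[0,1/N]$.*

*Proof.* Put $\lambda_y(j)=\ell_y(\psi(j/N))$, and let
$$A_j=\lambda_0(j+1)-\lambda_0(j),\qquad m_j=A_j+\lambda_1(j)-\lambda_1(j+1).$$
Optimality of $\psi$ at $j/N$ and at $(j+1)/N$ gives
$$\frac jN\,m_j\le A_j\le\frac{j+1}N\,m_j.$$
Hence $m_j\ge0$, and $A_j=c_jm_j$ for some $c_j$ in the stated range. Telescoping gives the formula, with $e_0=\lambda_0(1)$ and $e_1=\lambda_1(N-1)$. Definition 1 bounds $e_y$, and gives $\sum_jm_j\le\lambda_0(N-1)+\lambda_1(1)\le2$. ∎

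### A.4 Knots of a concave curve

**Lemma 12.** *Let $\Gamma$ be concave and $1$-Lipschitz on $[0,1]$. There is a set $Q\subseteq\{0,1/N,\dots,1\}$ with $|Q|\le8\sqrt N$ and the following property. Every concave $\Gamma'$ with $\Gamma'\ge\Gamma$ on $Q$ satisfies $\Gamma'\ge\Gamma-1/N$ on $[0,1]$.*

*Proof.* Put all multiples of $1/\sqrt N$ in $Q$. For each integer $|i|\le\sqrt N$, choose a maximiser of $\Gamma(c)-ic/\sqrt N$, and add two adjacent grid points that enclose it. This gives at most $5\sqrt N+3\le8\sqrt N$ points.

Consider two consecutive points of $Q$. If they are $1/N$ apart, then $\Gamma$ is within $1/N$ of its chord, by the Lipschitz property.

Otherwise no chosen maximiser lies strictly between them, so each function $\Gamma(c)-ic/\sqrt N$ is monotone there. The slopes of $\Gamma$ then lie in a range of width $1/\sqrt N$, on a segment of length at most $1/\sqrt N$. Again $\Gamma$ is within $1/N$ of its chord.

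By concavity, $\Gamma'$ lies above each of these chords. ∎

## B Proofs for the main text

Multiplying a loss by a constant does not change its link, so we take $\Lambda=1$ throughout. Enlarging $C$ lets us divide any of the failure probabilities $\delta$ by a fixed constant.

**Proof of Lemma 1.** We have $r=\sigma|r|$, and for every real $z$,
$$\min\{z,1\}=\min_{\rho\in[0,1/2]}\big(2\rho+(1-2\rho)z\big).$$
The maximum over $s$ of the left side of (2) therefore equals
$$\max_{s\in\mathscr F}\ \min_{\rho\in[0,1/2]^{\mathscr T}}\hat{\mathbb E}\big[\mathbb 1_I\big(2\rho|r|+(1-2\rho)\,r\,s(x)\big)\big].$$
The objective is affine in each argument, and both sets are compact and convex. By the minimax theorem we may exchange the order, which gives (1). ∎

**Proof of Lemma 2.** Call a real number $a$ *valid* at $p$ if
$$pa\in\partial\ell_0(\psi(p))\qquad\text{and}\qquad-(1-p)a\in\partial\ell_1(\psi(p)).$$
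Since $0\in p\,\partial\ell_1(\psi(p))+(1-p)\,\partial\ell_0(\psi(p))$, the valid numbers form a non-empty compact interval. It excludes $0$, by non-degeneracy. For a valid $a$, (3) is the subgradient inequality.

Suppose $a>0$ is valid at $p$ and $a'<0$ is valid at $p'$. Monotonicity of $\partial\ell_0$ gives $\psi(p')\le\psi(p)$, and that of $\partial\ell_1$ gives the reverse inequality. Both subdifferentials at this common point then contain $0$, contradicting non-degeneracy. So all valid numbers have the same sign, which we make positive by reflection. Let $a(p)$ be the least valid number at $p$.

Take $p<p'$. There are three cases.

- If $\psi(p')<\psi(p)$, monotonicity of the subdifferentials gives $p'a(p')\le pa(p)$ and $(1-p')a(p')\ge(1-p)a(p)$. These imply $a(p')<a(p)$ and $a(p')>a(p)$ respectively, so this case cannot occur.
- If $\psi(p)<\psi(p')$, the same monotonicity gives $pa(p)\le p'a(p')$ and $(1-p)a(p)\ge(1-p')a(p')$, as required.
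- If $\psi(p)=\psi(p')=v$, let $U$ be the positive part of the left derivative of $\ell_0$ at $v$. Let $V$ be the positive part of minus the right derivative of $\ell_1$ at $v$. For $q\in\{p,p'\}$ we have $a(q)=\max\{U/q,\,V/(1-q)\}$, and both inequalities follow. ∎

**Proof of Proposition 3.** *Step 1: calibration on intervals.* The constants $\pm1$ belong to $\mathscr F$. Substituting them in (2) gives

$$|\hat{\mathbb E}[\mathbb 1_I\,r]|\le\alpha\quad\text{for every interval }I. \tag{7}$$

*Step 2: blocks.* Group the points $p\ge1/2$ by the integer $j$ with $2^{-j-1}<1-p\le2^{-j}$. Group the points $p<1/2$ by the integer $j$ with $2^{-j-1}<p\le2^{-j}$. This partitions $\mathscr P$ into at most $2\log_2N$ intervals, which we call blocks. Within a block, each of $p$ and $1-p$ varies by a factor of at most $2$.

Fix a block $J$ with least point $p_J$, and define
$$w(p)=\frac{a(p)}{a(p_J)},\qquad\beta(p)=a(p_J)\big(\psi(p)-\psi(p_J)\big),\qquad s_J=a(p_J)\big(s-\psi(p_J)\big).$$

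By Lemma 2, $w\in[1/2,2]$ on $J$. The functions $pw$ and $(1-p)w$ are monotone with values in $[0,2]$. Decomposing each into its level sets, we obtain, on $J$,

$$w=\sum_{I\subseteq J}\mu_I\mathbb 1_I,\qquad\mu_I\ge0,\qquad\sum_I\mu_I\le4. \tag{8}$$

The function $\beta$ is non-negative and non-decreasing on $J$. Inequality (3) at $p_J$, with $y=0$ and $v=\psi(p)$, gives
$$p_J\,\beta(p)\le\ell_0(\psi(p))\le p\le2p_J.$$
So $\beta\le2$. Intersections of intervals are intervals, so $w\beta$ is a non-negative combination of interval indicators, with total weight at most $8$.

*Step 3: $s_J$ belongs to $\mathscr F$.* Lemma 2 gives $a(p_J)\le\frac N2\,a(\frac12)$. Inequality (3) at $1/2$, with $v=\psi(p_J)$ and both labels, gives $a(\frac12)\,|\psi(p_J)-\psi(\frac12)|\le2$. Now
$$s_J=\frac{2a(p_J)}{a(1/2)}\,s^\circ+a(p_J)\big(\psi(\tfrac12)-\psi(p_J)\big),$$
and both coefficients are at most $N$ in absolute value.

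*Step 4: combining the corruptions.* On the rounds with $p\in J$, set
$$\rho=\frac1w\sum_I\mu_I\mathbb 1_I\rho_I.$$
By (8), this lies in $[0,1/2]$. Since $w\ge1/2$, (1) gives

$$\hat{\mathbb E}[\mathbb 1_J\,2\rho\,|r|]\le8\alpha. \tag{9}$$

The excess loss $\ell_y(\psi(p))-\ell_y(s(x))$ has two upper bounds. It is at most $|r|$, by Definition 1 and non-negativity of the loss. It is also at most $rw(s_J-\beta)$, by (3). Averaging these with weights $2\rho$ and $1-2\rho$ bounds it by
$$(1-2\rho)\,w\,r\,s_J\;-\;r\,w\beta\;+\;2\rho\,\big(|r|+r\,w\beta\big).$$

We apply $\hat{\mathbb E}[\mathbb 1_J\,\cdot\,]$ to each term.

- Since $(1-2\rho)w=\sum_I\mu_I\mathbb 1_I(1-2\rho_I)$, the first gives at most $4\alpha$, by (1) and Step 3.
- The second gives at most $8\alpha$, by (7) and Step 2.
- Since $w\beta\le4$, the third gives at most $40\alpha$, by (9).

Each block thus contributes at most $52\alpha$. Summing over the blocks proves the claim. ∎

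**Proof of Proposition 4.** The construction needs $T$ linear programs and one use of (F2). By convexity, $\bar s\in\mathscr K$.

(a) The set $\mathscr E$ is contained in
$$\mathscr E'=\{\sigma\bar s(x)<-1\}\ \cup\ \{|\bar s(x)|\le1,\ x\notin\mathscr Z\}.$$
By construction, $\mathscr E'$ contains no point of the first sample.

The box is determined by a list of at most $d+1$ sample indices, and there are at most $(T+1)^{d+1}$ such lists. Fix a list and condition on its examples. At least $T/2$ independent examples remain.

With the box fixed, $\mathscr E'$ is a fixed Boolean combination of a constant number of halfspaces in $x$, the label, and membership of the box. As $\bar s$ varies, these sets have VC dimension $O(d)$. By (F4) and a union bound over lists, the probability that $\mathscr E'$ has mass above $1/N$ is at most
$$T^{O(d)}\,2^{-T/(4N)}\le\delta.$$

(b) If the $i$th linear program is feasible, then
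$$\sigma_i\bar s(x_i)\ge\frac{3T-(T-1)}T>1,$$
so $x_i$ is outside the slab. The programs for $z_1,\dots,z_k$ are therefore infeasible. It follows that $|s'(z_j)|\le3T$ for all $s'\in\mathscr K$ and all $j$.

The hypothesis says that $s/(100T)\in\mathscr K$, so $|s(z_j)|\le300T^2$. The scorer $f=c_1s+c_0$ is linear in the augmented instance, and $|f(z_j)|\le M$. On the core, $f(x)=\sum_jf(z_j)\,\xi_j(x)$, which is a member of $\mathscr F$. ∎

**Proof of Proposition 5.** If the core is empty there is nothing to prove, so assume $k\ge1$. Each log-density is concave with polynomially bounded Lipschitz constant, and $M$ is polynomially bounded. By (F3), all the draws can be made in polynomial time with total variation error at most $\delta/3$ overall. We analyse exact draws.

Fix an interval $I$, and let
$$\bar g_{t,I}(\theta)=\mathbb 1[x_t\in\mathscr C,\ p_t\in I]\;r_t\;\mathrm{clip}\,\langle\theta,\xi(x_t)\rangle.$$
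Then $g_{t,I}\le\bar g_{t,I}$ and $|\bar g_{t,I}|\le1$. Let $W_t$ be the uniform average over $\Theta$ of $\exp(N^{-1}\sum_{u\le t}g_{u,I})$. Hoeffding's lemma, applied to $\bar g_{t,I}$, gives
$$\ln\frac{W_t}{W_{t-1}}\le\frac1N\,\mathbb E_{\pi_{t,I}}[\bar g_{t,I}]+\frac1{2N^2}.$$

For a lower bound on $W_T$, fix $\theta\in\Theta$ and put $\kappa=1/(4MkT)$. The set $(1-\kappa)\theta+\kappa\Theta$ occupies a fraction $\kappa^k$ of $\Theta$. On it, each gain is within $4\kappa Mk=1/T$ of its value at $\theta$. Hence
$$\ln W_T\ge\frac1N\Big(\sum_tg_{t,I}(\theta)-1\Big)-k\ln(4MkT).$$

Combining the two bounds,
$$\frac1T\sum_tg_{t,I}(\theta)\le\frac1T\sum_t\mathbb E_{\pi_{t,I}}[\bar g_{t,I}]+\frac1{2N}+\frac{1+Nk\ln(4MkT)}T.$$
For large $C$, the last two terms total at most $2/N$.

Given the past, the draws for round $t$ are independent of $x_t$. Apply Hoeffding's inequality to their clipped scores at $x_t$, and take a union bound over $t$ and $I$. With probability at least $1-\delta/3$,
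$$(\forall t,I)\quad\mathbb E_{\pi_{t,I}}[\bar g_{t,I}]\le r_t\,h_{t,I}(x_t,p_t)+1/N.$$

By Lemma 10, with probability at least $1-\delta/3$, the average of $r_th_{t,I}(x_t,p_t)$ is at most $3/N$ for all $I$. So (2) holds with $\alpha=6/N$, and Lemma 1 applies. ∎

**Proof of Corollary 6.** Every forecaster has risk at most $1$. We may therefore assume that $R(s;\ell)<1$, and also that $\ell$ is non-degenerate.

With probability at least $1-\delta/2$, all of the following hold.

1. The conclusions of Propositions 4(a) and 5 hold.
2. At most a fraction $2/N$ of the second sample lies in $\mathscr E$. This follows from Hoeffding's inequality.
3. Under $\Pi$, each event $\{y=0,\ p>j/N\}$ and $\{y=1,\ p\le j/N\}$ has probability at most its empirical frequency plus $1/N$. This follows from Azuma's inequality, since $\Pi_t$ is fixed before round $t$.

None of these events refers to a loss or a scorer. Call their intersection the *good event*, and suppose it occurs. By item 3 and Lemma 11,
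$$R(\Pi;\ell)\le\frac1T\sum_t\ell_{y_t}(\psi(p_t))+\frac3N.$$
By item 2 and Definition 1, the rounds outside the core contribute at most $3/N$ to this average.

Suppose also that

$$\sigma_is^\circ(x_i)\ge-100T\quad\text{throughout the first sample.} \tag{10}$$

Then Propositions 4(b) and 3 apply to the rounds in the core. As the loss is non-negative, we obtain

$$R(\Pi;\ell)\le\frac1T\sum_{t=1}^T\ell_{y_t}(s(x_t))+\frac{624\log_2N+6}N. \tag{11}$$

(a) Here (4) gives (10) for all the pairs $(\ell,s)$ in question. We have
$$R(s;\ell)=\int_0^1\mathbb P\big(\ell_{\mathsf Y}(s(\mathsf X))>v\big)\,dv,$$
and the same formula holds for the empirical risk. By convexity, for each label the event inside the integral is a union of at most two halfspaces. These events therefore form a class of VC dimension $O(d)$. By (F4), with probability at least $1-\delta/2$, all the empirical risks in (11) are within $1/N$ of their means.

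(b) By (4) and Markov's inequality, (10) fails with probability at most $1/100$. By (F1), the empirical risk in (11) is at most $R(s;\ell)+1/T$ with probability at least $1/13$. This bound, (10) and the good event hold together with probability at least
$$\frac1{13}-\frac1{100}-\frac\delta2>\frac1{20}.\qquad∎$$

**Proof of Proposition 7.** Condition on the $B$ runs. There are at most $BN^2$ tests in (6). By Lemma 10, with probability at least $1-\delta$, each has $\mathbb E[(\mathsf Y-p)\,h_{b,i,j}]\le4/N$ under $\Pi^*$.

Let $c\in[j/N,(j+1)/N]$. If $p>j/N$, then $p\ge c$ and $h_{b,i,j}\le0$. Otherwise $p\le c$ and $h_{b,i,j}\ge0$. In both cases $(p-c)h_{b,i,j}\le0$. Therefore
$$\mathrm{cost}_c(g_{\Pi^*,j})-\mathrm{cost}_c(g_{\Pi^b,i})=\mathbb E[(\mathsf Y-c)\,h_{b,i,j}]\le\frac4N.$$

We minimise over $b$ and $i$, and apply Lemma 11 first to $\Pi^*$ and then to $\Pi'$:
$$R(\Pi^*;\ell)\le\sum_jm_j\bar\Gamma(c_j)+\frac9N\le\sum_jm_j\Gamma_{\Pi'}(c_j)+\frac{11}N\le R(\Pi';\ell)+\frac{11}N.\qquad∎$$

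**Proof of Proposition 8.** The runs use $2BT$ samples and the pooling uses $BT$. The running time follows from Propositions 4 and 5. Every forecaster constructed is a mixture of polynomially many explicit two-point rules, so it and its thresholds can be evaluated in polynomial time.

Suppose the event of Proposition 7 holds. Each run has $\Gamma_{\Pi^b}\ge\bar\Gamma$, and so can serve as $\Pi'$.

(a) Apply Corollary 6(a) to the first run.

(b) For each $\ell\in\mathscr L$, fix a linear scorer whose risk is within $1/N$ of the infimum. By Corollary 6(b), the probability that (5) fails for this pair in all $B$ runs is at most $(19/20)^B$. Take a union bound over $\mathscr L$.

(c) Let $\Pi'$ be the output of one further independent run, used only in the analysis. Put $\gamma=1/(200\sqrt N)$. For each $c\in\{0,1/N,\dots,1\}$, choose a quantile $q_c$ with
$$\mathbb P(\Gamma_{\Pi'}(c)<q_c)\le\gamma\le\mathbb P(\Gamma_{\Pi'}(c)\le q_c).$$
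The actual runs have the same law as $\Pi'$. So, except with probability $(N+1)(1-\gamma)^B\le\delta$, we have $\bar\Gamma(c)\le q_c$ at every grid point. Fix an outcome of the algorithm for which this holds.

Let $Q$ be the set given by Lemma 12 for $\bar\Gamma$. Over the randomness of $\Pi'$ alone,
$$\mathbb P\big(\Gamma_{\Pi'}(c)<\bar\Gamma(c)\text{ for some }c\in Q\big)\le8\sqrt N\,\gamma=\frac1{25}.$$
Hence $\Gamma_{\Pi'}\ge\bar\Gamma-1/N$ everywhere with probability at least $24/25$.

Now take any loss $\ell$ of scale $1$ and any linear $s$. By Corollary 6(b), $\Pi'$ satisfies (5) with probability at least $1/20$. Since $1/20>1/25$, some outcome of $\Pi'$ has both properties. Proposition 7, applied to that outcome, gives
$$R(\Pi^*;\ell)\le R(s;\ell)+\frac{C_1\log N+11}N.$$
The outcome of the algorithm was fixed before $\ell$ and $s$ were chosen, so this holds for all of them at once. Taking the infimum over $s$ completes the proof. ∎

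**Proof of Proposition 9.** Let the instances be the $d$ standard basis vectors. Take $\ell_y(v)=|y-v|$, with link $\psi(p)=\mathbb 1[p>1/2]$. The risk of a forecaster is then the misclassification error of a randomised classifier.

Every binary labelling of these instances is a linear scorer with values in $\{0,1\}$. Regret $\varepsilon$ therefore implies agnostic learning, to excess error $\varepsilon$, of the class of all binary functions on $d$ points. This class has VC dimension $d$, and so requires $\Omega(d/\varepsilon^2)$ samples [Anthony and Bartlett, 1999, Theorem 5.2]. ∎
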